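# Small Policy Menus for Routing Games with an Unknown Attack Budget on Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router splits its traffic over $n$ parallel links, and an attacker who sees the split floods the links subject to a budget. We ask how many bits about the budget the router needs in order to lose at most $\varepsilon c_{\max}$ more traffic than at the Stackelberg equilibrium, where $c_{\max}$ is the largest link capacity. The answer has three parts. For $\varepsilon\ge 1/4$ no information is needed, and this threshold is sharp. If the router is told an interval containing the budget, then for $\varepsilon<1/18$ the worst case requires $\Theta(n/\varepsilon)$ intervals. If it may be told any function of the budget, the dependence on $n$ disappears: for every parallel network and demand, a menu of $O(\varepsilon^{-4})$ policies serves all budgets, and some instances need $\Omega(\varepsilon^{-2})$. The worst-case number of bits is therefore $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

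## I. Introduction

This paper concerns a game introduced by Grimsman, Hespanha and Marden [1] as a model of link-flooding attacks such as Crossfire [2]. A *router* commits to a division of its traffic among parallel links. An *attacker* then distributes a budget of malicious traffic so as to block as much legitimate traffic as it can. The router's Stackelberg policy depends on the budget. The authors of [1] measure this dependence by the *value of information*, the additional traffic lost by a router that knows only an interval containing the budget, and they evaluate it for two links. We ask the inverse question: how much must the router be told about the budget to make this loss small? Equivalently, how many routing policies must it keep ready?

Uncertainty about an attacker has been treated through Bayesian types [3], through the cost of misjudging the attacker's resources [4], and through minimax regret over budget scenarios [5]. In the interdiction model of [6], where the attacker pays per unit of stolen flow, one flow per arc is enough to be optimal for all budgets. In the flooding game the attacker must first fill a link's spare capacity, and in general no finite list of policies is exactly optimal. Parametric optimization provides small sets of solutions that are optimal up to a multiplicative factor [7], [8], but an additive error of $\varepsilon c_{\max}$ can correspond to a relative error of order $\varepsilon/n$. The closest mathematical work we know is by Kurz, Napel and Nohn [9]. They bound the distance between the nucleolus of a weighted majority game and its weights, with the quota playing the role of our budget. The idea of measuring complexity by menu size comes from auction theory [10]. To our knowledge, no menu bound independent of the network size was known for the flooding game.

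We prove three results for parallel networks:

1. Theorem 1 shows that the value of information is at most $\rho(1-\rho)c_{\max}$, where $\rho$ is the ratio of demand to total capacity. This is sharp for every $\rho\in(0,1)$.
2. Theorem 2 shows that the value of information is at most a quarter of the length of the interval. For $\varepsilon<1/18$, reducing it to $\varepsilon c_{\max}$ takes $\Theta(n/\varepsilon)$ intervals in the worst case.
3. Theorem 3, the main result, shows that $O(\varepsilon^{-4})$ policies achieve the same accuracy for all budgets, whatever the number of links. Some instances need $\Omega(\varepsilon^{-2})$.

Section III shows that ignorance of the budget costs at most a quarter of the capacity of one link, however large the network is. This makes $c_{\max}$ the natural unit for our question. Section IV shows that the constant $1/4$ in the two-link formula of [1] persists as an upper bound for any number of links. It also shows that interval information must become more detailed as the network grows.

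Section V removes this growth by letting distant budgets share a policy. The useful information is a coarse location of the budget, a coarse measure of how much the router can gain over proportional routing, and the *remainder* left when the budget is spent on whole links in representative proportions.

## II. Model

We use the game of [1], writing $a$ for the attack budget denoted there by $r^a$. The network is a set $E$ of $n$ parallel links with capacities $c_e>0$. For $x\in\mathbb R^E$ and $S\subseteq E$, let $x(S):=\sum_{e\in S}x_e$. We write $C(S):=c(S)$, $C:=C(E)$ and $z^+:=\max\{z,0\}$, and $\mathbf 1_S$ is the indicator vector of $S$.

The router has demand $r\in[0,C]$, and we set $\rho:=r/C$. Its policies form the set $\mathcal F:=\{f: 0\le f\le c,\ f(E)=r\}$. An attack with budget $a\in[0,C]$ is a vector $f^a$ with $0\le f^a\le c$ and $f^a(E)=a$. It blocks
$$B(f,f^a):=\sum_{e\in E}(f_e+f^a_e-c_e)^+$$
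units of traffic. Let $B^*(f,a)$ be the maximum of $B(f,f^a)$ over these attacks. The Stackelberg value is $B^{\rm SE}(a):=\min_{f\in\mathcal F}B^*(f,a)$, and a minimizer is a *Stackelberg policy* for $a$. The *excess loss* of $f$ is
$$D(f,a):=B^*(f,a)-B^{\rm SE}(a).$$
The value of information of a closed interval $\pi\subseteq[0,C]$ is
$$V(\pi):=\min_{f\in\mathcal F}\max_{a\in\pi}D(f,a).$$

For a given instance $(c,r)$, we study two quantities:

- $I(\varepsilon)$ is the least number of closed intervals $\pi$, each with $V(\pi)\le\varepsilon c_{\max}$, that cover $[0,C]$.
- $M(\varepsilon)$ is the least size of a *menu* $\mathcal M\subseteq\mathcal F$ such that every $a\in[0,C]$ has some $f\in\mathcal M$ with $D(f,a)\le\varepsilon c_{\max}$. We then say that $f$ *serves* $a$.

Clearly $M(\varepsilon)\le I(\varepsilon)$. An informant who knows $c$, $r$ and $a$ needs a message of exactly $\lceil\log_2M(\varepsilon)\rceil$ bits to guarantee the router this accuracy.

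**Example 1.** Take $100$ links of capacity $1$ and one link of capacity $1/2$, with $\rho=1/2$. We show in Section IV that for an integer $1\le j\le99$ and $\theta\in[1/8,3/8]$, a Stackelberg policy for $a=j+\theta$ must put $1/2-\theta$ on the small link. The budgets $50.125$ and $50.375$ are close, yet every policy has excess loss at least $1/16$ at one of them. On the other hand, a single policy is exactly optimal at all of $1.125,\ 2.125,\dots,99.125$. Here the fractional part of the budget matters and the integer part does not. Theorem 3 extends this effect to capacities with no common divisor.

All our statements are invariant under scaling, so the proofs assume $c_{\max}=1$ unless stated otherwise.

## III. Routing Without Information

In this section, we determine the most that knowledge of the budget can be worth.

**Theorem 1.** *On any parallel network, the proportional policy $f=\rho c$ satisfies $D(f,a)\le\rho(1-\rho)c_{\max}$ for all $a$. For each $\rho\in(0,1)$, the supremum of $V([0,C])/c_{\max}$ over all instances with $r/C=\rho$ equals $\rho(1-\rho)$. In particular, $M(\varepsilon)=1$ for all instances if and only if $\varepsilon\ge1/4$.*

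The proportional policy concedes at most $\rho a$. Against any policy, the attacker can block nearly this much by flooding a suitable fraction of the links. Two lemmas make this precise, and both are used again later.

We describe a policy by its *deviation* $g:=f-\rho c$, which satisfies $g(E)=0$. Define
$$\ell(z):=z^+-\rho z,\qquad \Phi(g,a):=\max_{S\subseteq E}\{g(S)-\ell(C(S)-a)\}.\tag{1}$$
The function $\ell$ is nonnegative, subadditive and $1$-Lipschitz. Let $\Phi^*(a)$ be the minimum of $\Phi(g,a)$ over all policies.

**Lemma 1.** *For every policy and budget,*
$$B^*(f,a)=\max_{S\subseteq E}\{f(S)-(C(S)-a)^+\}=\rho a+\Phi(g,a),\tag{2}$$
*and some maximizer has $|C(S)-a|\le c_{\max}$. Moreover, the excess loss of $f$ at budget $a$ equals that of $c-f$ at budget $C-a$ in the instance with demand $C-r$.*

*Proof.* We have $B(f,f^a)=\max_S\{f(S)+f^a(S)-C(S)\}$, and the largest possible value of $f^a(S)$ is $\min\{a,C(S)\}$. This gives the first equality. Substituting $f=\rho c+g$ gives the second.

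Choose a maximizer with $|C(S)-a|$ smallest. If $C(S)<a-c_{\max}$, adding a link $e$ changes the objective by $f_e\ge0$. If $C(S)>a+c_{\max}$, removing a link $e$ changes it by $c_e-f_e\ge0$. Both cases contradict the choice of $S$.

Finally, the objective in (1) is unchanged when $(g,S,\rho,a)$ is replaced by $(-g,E\setminus S,1-\rho,C-a)$. Since $D(f,a)=\Phi(g,a)-\Phi^*(a)$, the last claim follows. ∎

By (2), $B^*$ is convex and continuous in $f$, and nondecreasing and $1$-Lipschitz in $a$. The function $B^{\rm SE}$ inherits the last two properties, so $D(f,\cdot)$ is $1$-Lipschitz.

The next lemma turns fractional selections of links into sets. It is a standard extreme-point argument, in the spirit of pipage rounding [11].

**Lemma 2.** *Let $x\in[0,1]^E$ and $g\in\mathbb R^E$. Suppose that either*

*(i) $h=1$, or*

*(ii) $E$ is partitioned into classes, capacities within a class differ by at most $h$, and $x$ has an integer sum on each class.*

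*Then there is a random set $S$ with $\mathbb E\,C(S)=c\cdot x$ and $\mathbb E\,g(S)\ge g\cdot x$ that takes at most two values, whose capacities differ by at most $h$. Consequently, for every $a$,*
$$\Phi(g,a)\ge g\cdot x-\ell(c\cdot x-a)-h/4.\tag{3}$$

*Proof.* Consider the polytope of $y\in[0,1]^E$ with $c\cdot y=c\cdot x$ and, in case (ii), with the same class sums as $x$. Let $y$ be an extreme point maximizing $g\cdot y$.

In case (i), $y$ has at most one fractional coordinate. In case (ii), suppose it has $s$ fractional coordinates, lying in $t$ classes. Integrality of the class sums gives $s\ge2t$, and extremality gives $s\le t+1$. So either $y$ is integral, or it has exactly two fractional coordinates, which lie in one class and sum to $1$. In both cases $y=\mathbb E\,\mathbf 1_S$ for a random set as claimed.

The variable $Z=C(S)-c\cdot x$ has mean zero and at most two values, which are at most $h$ apart. Thus $\mathbb E\,\ell(Z)=\mathbb E Z^+\le h/4$, and (3) follows from subadditivity of $\ell$. ∎

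Using $g=0$ for the upper bound, and $x=(a/C)\mathbf 1_E$ in (3) for the lower bound, we get
$$-1/4\le\Phi^*(a)\le0.\tag{4}$$

*Proof of Theorem 1.* By the symmetry in Lemma 1, assume $\rho\le1/2$. If $a<1-2\rho$, the proportional policy loses at most $\rho a\le\rho(1-\rho)$ in total.

Otherwise, take any policy and apply Lemma 2(i) to $x=\frac{a+2\rho-1}{C}\mathbf 1_E$. Then $\mathbb E\,g(S)\ge0$, and $Z=C(S)-a$ has mean $2\rho-1\le0$. The smaller value of $Z$ is nonpositive. If the larger value has probability $q$, it is at most $(2\rho-1)+(1-q)$. Hence $\mathbb EZ^+\le q(2\rho-q)^+\le\rho^2$, and
$$\mathbb E\,\ell(Z)\le\rho^2-\rho(2\rho-1)=\rho(1-\rho).$$
So $\Phi^*(a)\ge-\rho(1-\rho)$, while $\Phi(0,a)\le0$. This proves the upper bound.

For sharpness, let $k$ be large. Take $k$ unit links and $k$ thin links of capacity $(1-\rho)/k$. Let $f$ put total traffic $y$ on the thin links.

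At $a_1=1-\rho$, flooding the thin links blocks $y$. The policy that puts $r/k\le\rho+1/k$ on each unit link loses at most $1/k$, by (2). Thus $D(f,a_1)\ge y-1/k$.

At $a_2=C-\rho$, the attacker can flood everything except the $\lceil\rho k/(1-\rho)\rceil$ least loaded thin links. Then $f$ delivers at most $\rho y/(1-\rho)+1/k$. Compare the policy that fills the thin links and puts $\rho-(1-\rho)^2/k$ on each unit link. Every attack leaves total capacity $\rho$ unflooded. Either this policy uses all of it, or some unit link delivers its whole load. So it delivers at least $\rho-1/k$, and
$$D(f,a_2)\ge\rho-\frac{\rho y}{1-\rho}-\frac2k.$$

Therefore $\rho D(f,a_1)+(1-\rho)D(f,a_2)\ge\rho(1-\rho)-2/k$ for every $f$. Letting $k\to\infty$ completes the proof. ∎

## IV. Interval Information

In this section, the router is told an interval containing the budget. For two links with $c_1\le c_2$, the expression derived in the proof of [1, Thm. 3] is a quarter of the length of $\pi\cap[c_1,c_2]$. That derivation takes the equalizing policies to be feasible, and we do not rely on it.

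**Theorem 2.** *On any parallel network, $V(\pi)\le|\pi|/4$, where $|\pi|$ is the length of $\pi$. The constant $1/4$ cannot be lowered. Furthermore, $I(\varepsilon)\le\lceil n/(4\varepsilon)\rceil$, and for every $n\ge3$ there is an $n$-link instance with $I(\varepsilon)\ge n/(216\varepsilon)$ for all $\varepsilon<1/18$.*

For the upper bound, we pass to a prior on the budget and respond with the policy for an independent sample from that prior. This combination of minimax duality and Thompson sampling is known from online learning [12].

*Proof.* Let $f^{(a)}$ be a Stackelberg policy for $a$. For $a\le b$,
$$\begin{aligned}D(f^{(a)},b)+D(f^{(b)},a)={}&[B^*(f^{(a)},b)-B^*(f^{(a)},a)]\\&-[B^*(f^{(b)},b)-B^*(f^{(b)},a)]\le b-a.\end{aligned}$$
Let $X,Y$ be independent, with a common distribution function $G$ supported on a finite set $P\subseteq\pi$. By convexity, the policy $f=\mathbb Ef^{(Y)}$ satisfies
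$$\mathbb E\,D(f,X)\le\mathbb E\,D(f^{(Y)},X)\le\tfrac12\mathbb E|X-Y|=\int_\pi G(1-G)\le|\pi|/4.$$
By the minimax theorem, a single policy has excess loss at most $|\pi|/4$ on all of $P$. Compactness of $\mathcal F$ extends this to $\pi$. Since $C\le n$, the bound on $I(\varepsilon)$ follows.

For the lower bounds, take $k=n-1$ unit links and one link of capacity $1/2$, with $\rho=1/2$. (Up to scale, these weights are used in [9] to exhibit a parity effect in the nucleolus.) Let $a=j+\theta$, where $1\le j\le k-1$ is an integer and $\theta\in[1/8,3/8]$, and put $q=j/k$.

Let $\gamma$ be the deviation of a policy on the small link. Averaging (1) over all choices of $j$ unit links, without and with the small link, gives
$$\Phi(g,a)\ge\max\{-q\gamma-\theta/2,\ (1-q)\gamma-(1/2-\theta)/2\}.\tag{5}$$
The two terms are equal at $\gamma_\theta:=1/4-\theta$.

Consider the policy with $\gamma=\gamma_\theta$ that loads the unit links equally. Its small link has no more load, and no more spare capacity, than a unit link. A set with $C(S)\le a$ has at most $j$ links and has value $f(S)$ in (2). A set with $C(S)>a$ has at least $j+1$ links and has value $a-(c-f)(S)$. So the sets used in (5) are the best ones, and (5) is an equality for this policy. It is therefore a Stackelberg policy, and every $f$ satisfies
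$$D(f,j+\theta)\ge\max\{q(\gamma_\theta-\gamma),\ (1-q)(\gamma-\gamma_\theta)\}.$$
For $\theta<\theta'$ in $[1/8,3/8]$, it follows that
$$(1-q)D(f,j+\theta)+qD(f,j+\theta')\ge q(1-q)(\theta'-\theta).\tag{6}$$
Taking $q=1/2$ shows that the constant $1/4$ is attained. This also establishes the claims of Example 1.

There are at least $n/6$ integers $j\in[k/3,2k/3]$, so the windows $[j+1/8,j+3/8]$ for these $j$ have total length at least $n/24$. By (6), an interval with $V(\pi)\le\varepsilon$ meets each window in length at most $9\varepsilon/2<1/4$. It contains no whole window, so it meets at most two and covers length at most $9\varepsilon$ of them. Hence $I(\varepsilon)\ge n/(216\varepsilon)$. ∎

## V. Policy Menus

In this section, the budgets served by one policy need not form an interval.

**Theorem 3.** *Let $0<\varepsilon\le1$.*

*(a) For every parallel network and every demand, $M(\varepsilon)\le18\lceil4/\varepsilon\rceil^4$.*

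*(b) There is an instance with $O(1/\varepsilon)$ links and three distinct capacities for which $M(\varepsilon)=\Omega(\varepsilon^{-2})$. The implied constants are absolute.*

Thus the worst-case number of bits lies between $2\log_2(1/\varepsilon)-O(1)$ and $4\log_2(1/\varepsilon)+O(1)$.

### A. The remainder of a budget

We need a substitute for the fractional part in Example 1. Put $m:=\lceil4/\varepsilon\rceil\ge4$, and divide the links into classes
$$E_j:=\{e:(j-1)/m<c_e\le j/m\},\qquad j=1,\dots,m.$$
Let $n_j:=|E_j|$, and let $\mu_j$ be the mean capacity of a nonempty class.

For a budget $b\in[64m^3,C/2]$, call class $j$ *large* if $n_jb\ge16m^2C$. This says that an attack spread proportionally over the network would flood at least $16m^2$ links of the class. Let $J=J(b)$ be the set of large classes and $A$ their union. Then
$$C(E\setminus A)\le16m^3C/b\le C/4.\tag{7}$$

Given $v\in\mathbb R^E$, round each $v(E_j)$ with $j\in J$ up or down to an integer $N_j(v)$, and set
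$$\delta_j(v):=v(E_j)-N_j(v),\qquad\phi(v):=\sum_{j\in J}\mu_j\delta_j(v).$$
Rounding everything down gives $\phi\ge0$, and rounding everything up gives $\phi\le0$. Switching one class changes $\phi$ by at most $1$. We can therefore fix, for each $J$ and $v$, a rounding with $\phi(v)\in[0,1]$.

Let $u:=\mathbf 1_A/C(A)$. The *remainder* of $b$ is
$$\phi(bu)=b-\sum_{j\in J}\mu_jN_j(bu).$$
It is what is left of $b$ after paying, at mean capacities, for a proportional whole number of links from each large class.

**Lemma 3.** *Let $64m^3\le a\le b\le C/2$ satisfy $J(a)=J(b)$ and*
$$b-a\le\frac{C}{8m^2},\qquad\frac1a-\frac1b\le\frac1{16m^4},\qquad|\phi(au)-\phi(bu)|\le\frac1m.\tag{8}$$
*Then every policy with $\Phi(g,b)\le0$ satisfies $\Phi(g,a)\le\Phi(g,b)+7/(2m)$.*

The difference $b-a$ may grow linearly with $C$, while the error does not. The proof is in the Appendix, and the idea is as follows. We enlarge a best attack for $a$ by spreading the extra budget evenly over $A$. This barely changes the value of $g$ on the attack, because $g$ sums to zero. The matching remainders let us do it with whole links at almost exactly the right cost. Some links are already flooded, so we first release a small part of the attack and spread that budget evenly too. The pigeonhole principle provides a part whose release leaves the remainder almost unchanged.

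*Proof of Theorem 3(a).* By the symmetry in Lemma 1, it suffices to serve $[0,C/2]$ with $9m^4$ policies for every demand. The budgets up to $64m^3$ are covered by $4m^4$ intervals of length at most $16/m$. By Theorem 2, each interval is served by one policy.

If $C/2>64m^3$, cut $[64m^3,C/2]$ at the following points:

- the at most $m$ budgets where a class becomes large;
- the at most $4m^2$ multiples of $C/(8m^2)$;
- the at most $m/4$ budgets whose reciprocal is a multiple of $1/(16m^4)$.

Assign each cut point to the cell on its right. This gives at most $5m^2$ cells. Within a cell, $J$ is constant and the first two conditions of (8) hold.

Choose a finite set $P\subseteq[64m^3,C/2]$ that comes within $1/(4m)$ of every point of that range. Divide each of $[0,1]$ and $[-1/4,0]$ into $m$ equal parts. Group the budgets $a\in P$ by their cell, the part containing their remainder, and the part containing $\Phi^*(a)$, which exists by (4). There are at most $5m^4$ groups.

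For each group, put on the menu a Stackelberg policy $f$ for its largest budget $b$. Its deviation satisfies $\Phi(g,b)=\Phi^*(b)\le0$. For any $a$ in the group, Lemma 3 gives
$$D(f,a)=\Phi(g,a)-\Phi^*(a)\le\Phi^*(b)-\Phi^*(a)+\frac7{2m}\le\frac{15}{4m}.$$
Since $D(f,\cdot)$ is $1$-Lipschitz, every budget in $[64m^3,C/2]$ has a menu policy with excess loss at most $4/m\le\varepsilon$. ∎

### B. A lower bound

In Example 1 the Stackelberg policies form a one-parameter family. Two nearly equal capacities introduce a second parameter.

*Proof of Theorem 3(b).* Let $k=64\lceil1/\varepsilon\rceil$. Take $k$ *narrow* links of capacity $1$, $k$ *wide* links of capacity $1+1/k$, and one small link of capacity $1/2$, with $\rho=1/2$. We do not rescale, so $c_{\max}\le2$. All implied constants below are absolute.

Consider the budgets $a=j+i/k$, for integers $i,j$ with $k/4\le j\le k/2$ and $|i/j-1/2|\le1/32$. There are at least $k^2/256$ of them. We show that each policy serves only $O(1)$ of them.

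Fix such a budget and put $w=j/k$ and $\theta=i/k$. For a policy, let $\gamma$ be its deviation on the small link, so $|\gamma|\le1/4$. Let $\beta$ be its total deviation on the wide links minus that on the narrow links.

Consider the sets consisting of $i'$ wide links, $j'-i'$ narrow links and $\chi\in\{0,1\}$ small links. With $d=i'/k$, the objective in (1) has average value
$$F(j',d,\chi)=-(\beta+\gamma)\frac{j'}{2k}+\beta d+\chi\gamma-\frac12\Big|j'-j+d+\frac\chi2-\theta\Big|$$
over these sets. Define
$$T_1=\beta\theta,\qquad T_2=\gamma-\tfrac12(\tfrac12-\theta),\qquad T_3=\beta w+\gamma-\tfrac12(\tfrac12+\theta-w),$$
and let $\Psi_s(\beta,\gamma):=T_s-(\beta+\gamma)w/2$ for $s=1,2,3$.

Suppose the policy serves $a$. Then $\Phi(g,a)\le2$, and evaluating $F(j,0,0)$ and $F(j,w,0)$ gives $|\beta|\le20$. Evaluating $F$ at $(j,\theta,0)$, $(j,0,1)$ and $(j-1,w-1/k,1)$ now gives
$$\Phi(g,a)\ge\max_s\Psi_s(\beta,\gamma)-O(1/k).\tag{9}$$

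The three functions $\Psi_s$ take a common value $\Psi^*$ at
$$\beta^*=\theta/w-\tfrac12,\qquad\gamma^*=\tfrac14-w\big(\tfrac14-(\beta^*)^2\big).\tag{10}$$
We claim that $\Phi^*(a)\le\Psi^*+O(1/k)$. Since $|\beta^*|\le1/32$ and $0\le\gamma^*\le1/4$, there is a feasible policy with these parameters that treats links of equal capacity equally. For this policy, $\Phi$ is the maximum of $F$. By Lemma 1, some maximizer has $|j'-j|=O(1)$, and hence $d\le w+O(1/k)$. At a cost of $O(1/k)$, we may therefore replace $j'/(2k)$ by $w/2$ and assume $d\in[0,w]$. The last three terms of $F$ then sum to at most:

- $\beta^*d-\frac12|d-\theta|\le T_1$ if $\chi=0$, since $|d-\theta|\le1/2$;
- $\beta^*d+\gamma^*-\frac12(d+\frac12-\theta)\le T_2$ if $\chi=1$ and $j'\ge j$;
- $\beta^*d+\gamma^*-\frac12(\frac12+\theta-d)\le T_3$ if $\chi=1$ and $j'<j$.

This proves the claim.

Return to a policy that serves $a$, and let $\Delta_s:=\Psi_s(\beta,\gamma)-\Psi^*$. By (9) and the claim, $\max_s\Delta_s\le O(\varepsilon)$. The weights
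$$\lambda_1=1-w/2,\qquad\lambda_2=w/4+\lambda_1\beta^*,\qquad\lambda_3=w/4-\lambda_1\beta^*$$
sum to $1$, and each is at least $1/32$. They satisfy $\lambda_2+\lambda_3=\lambda_1\theta+\lambda_3w=w/2$, so $\sum_s\lambda_s\Psi_s$ does not depend on $(\beta,\gamma)$. Thus $\sum_s\lambda_s\Delta_s=0$, which forces $|\Delta_s|=O(\varepsilon)$ for every $s$. Since
$$\Delta_3-\Delta_2=w(\beta-\beta^*),\qquad\Delta_2-\Delta_1=(\gamma-\gamma^*)-\theta(\beta-\beta^*),$$
we obtain $|\beta-\beta^*|+|\gamma-\gamma^*|=O(\varepsilon)$.

Two budgets served by the same policy therefore have pairs $(\beta^*,\gamma^*)$ within $O(\varepsilon)$ of each other. By (10),
$$w=\frac{1/4-\gamma^*}{1/4-(\beta^*)^2},\qquad\theta=w\big(\tfrac12+\beta^*\big),$$
so their values of $w$ and $\theta$ also differ by $O(\varepsilon)$. Their values of $j$ and $i$ then differ by $O(1)$. Hence $M(\varepsilon)=\Omega(k^2)=\Omega(\varepsilon^{-2})$. ∎

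## VI. Conclusion

On parallel networks, knowledge of the attack budget is worth at most a quarter of the largest capacity. Recovering all but $\varepsilon c_{\max}$ of that value through intervals can require a number of intervals proportional to the number of links. A message built from the remainder of the budget achieves the same accuracy with $O(\log(1/\varepsilon))$ bits, whatever the size of the network, and this order is optimal.

We have not determined the exact exponent of the worst-case menu size, which lies between $2$ and $4$. It also remains open whether menus of bounded size exist beyond parallel networks, where a best attack may use several cuts at once [1, Ex. 2].

## Appendix

### A. Proof of Lemma 3

Write $Q:=E\setminus A$. By Lemma 1, choose a set $S$ attaining $\Phi(g,a)$ with $|C(S)-a|\le1$. We build from $S$ a vector $x$ to which Lemma 2(ii) applies at budget $b$.

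**Step 1: bounds on $g$.** Since $\Phi(g,b)\le0$, inequality (3) with $h=1$ gives $g\cdot x\le1/4$ for all $x\in[0,1]^E$ with $c\cdot x=b$. We deduce that every $T\subseteq E$ satisfies
$$g(T)\le\max\Big\{\frac12,\ \frac{C(T)}{4b}\Big\}.\tag{11}$$
If $C(T)\ge b$, use $x=(b/C(T))\mathbf 1_T$. Otherwise use $x=\mathbf 1_T+q\mathbf 1_{E\setminus T}$ with $q=(b-C(T))/(C-C(T))\le1/2$, for which $g\cdot x=(1-q)g(T)$.

Let $g^+$ be the coordinatewise positive part of $g$. Apply (11) to $\{e:g_e>0\}$ and to its intersection with $S$. Since $g(E)=0$, $C\ge2b$ and $C(S)\le2b$, we get
$$\|g\|_1\le\frac C{2b},\qquad g^+(S)\le\frac12.\tag{12}$$
The first bound is the analogue for this game of [9, Lemma 1].

**Step 2: releasing part of the attack.** Fix an order on $S\cap Q$. For $\tau\in[0,1]$, let $U(\tau)$ be the longest initial segment with capacity at most $\tau C(S\cap Q)$. Define
$$y(\tau):=\mathbf 1_{U(\tau)}+\tau\mathbf 1_{S\cap A},\qquad v(\tau):=(c\cdot y(\tau))\,u-y(\tau).$$
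The vector $y(\tau)$ is coordinatewise nondecreasing, from $y(0)=0$ to $y(1)=\mathbf 1_S$, and
$$\tau C(S)-1\le c\cdot y(\tau)\le\tau C(S).$$

By (12), the function $g^+\cdot y(\tau)$ increases by at most $1/(2m)$ on one of the $m$ intervals $[(i-1)/m,i/m]$. That interval contains $m+1$ multiples of $1/m^2$. Since $\phi$ takes values in $[0,1]$, two of these multiples, $\tau<\tau'$, satisfy
$$|\phi(v(\tau'))-\phi(v(\tau))|\le1/m.\tag{13}$$

Put $\kappa:=\tau'-\tau\in[1/m^2,1/m]$ and $y:=y(\tau')-y(\tau)$. Then $y$ equals $\kappa$ on $S\cap A$, takes values in $\{0,1\}$ on $S\cap Q$, and vanishes elsewhere. Moreover,
$$g\cdot y\le\frac1{2m},\qquad|c\cdot y-\kappa a|\le2.\tag{14}$$

**Step 3: the new attack.** Let $L:=c\cdot y+b-a$ be the budget to be spread over $A$. For $j\in J$, let
$$\xi_j:=\delta_j(v(\tau'))-\delta_j(v(\tau))+\delta_j(bu)-\delta_j(au),$$
and define
$$x:=\mathbf 1_S-y+Lu-\sum_{j\in J}\frac{\xi_j}{n_j}\mathbf 1_{E_j}.\tag{15}$$
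Because $-y+Lu=v(\tau')-v(\tau)+bu-au$, each $j\in J$ has
$$x(E_j)=|S\cap E_j|+N_j(v(\tau'))-N_j(v(\tau))+N_j(bu)-N_j(au),$$
which is an integer. On $Q$, the entries of $x$ are $0$ or $1$. So $x$ has an integer sum on every class.

Also, $c\cdot x=C(S)+b-a-\sum_{j\in J}\mu_j\xi_j$. By (13) and the last condition of (8),
$$|(c\cdot x-b)-(C(S)-a)|\le2/m.\tag{16}$$

**Step 4: $x$ lies in $[0,1]^E$.** For $j\in J$, the bound $|\xi_j|\le4$ and the definition of a large class give
$$\frac{|\xi_j|}{n_j}\le\frac b{4m^2C}\le\frac1{8m^2}\le\frac\kappa8.\tag{17}$$
By (14), $L\ge\kappa b-2\ge b/(2m^2)$. By (14), (8) and $\kappa C\ge128m$,
$$L\le\frac{\kappa C}2+2+\frac C{8m^2}\le\Big(\frac12+\frac1{32}+\frac18\Big)\kappa C=\frac{21}{32}\kappa C.$$
Since $3C/4\le C(A)\le C$ by (7), it follows that
$$\frac b{2m^2C}\le\frac L{C(A)}\le\frac{7\kappa}8.\tag{18}$$
By (17) and (18), the last two terms of (15) together contribute a value in $[0,\kappa]$ to each coordinate in $A$. The first two terms contribute $0$ or $1-\kappa$. Hence $x\in[0,1]^E$.

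**Step 5: the value of $x$.** Since $g(A)=-g(Q)$,
$$g\cdot x=g(S)-g\cdot y-\frac{L\,g(Q)}{C(A)}-\sum_{j\in J}\frac{\xi_j}{n_j}g(E_j).$$
We bound the three subtracted terms. The first is at most $1/(2m)$ by (14). By (17) and (12), the third is at most
$$\frac b{4m^2C}\cdot\frac C{2b}=\frac1{8m^2}.$$

For the second, (11) and (7) give $g(Q)\le\max\{1/2,\ 4m^3C/b^2\}$. From (14) we have $L\le2b/m+(b-a)$. So by (8) and $b\ge64m^3$,
$$\frac L{b^2}\le\frac2{mb}+\Big(\frac1a-\frac1b\Big)\le\frac3{32m^4}.$$
Together with (18) and $C(A)\ge3C/4$, this yields
$$\frac{L\,g(Q)}{C(A)}\le\max\Big\{\frac\kappa2,\ \frac{16m^3}3\cdot\frac L{b^2}\Big\}\le\frac1{2m}.$$
Therefore $g\cdot x\ge g(S)-1/m-1/(8m^2)$.

Finally, apply Lemma 2(ii) with $h=1/m$. Using (16) and the fact that $\ell$ is $1$-Lipschitz,
$$\begin{aligned}\Phi(g,b)&\ge g\cdot x-\ell(c\cdot x-b)-\frac1{4m}\\&\ge g(S)-\ell(C(S)-a)-\frac1m-\frac1{8m^2}-\frac2m-\frac1{4m}\\&\ge\Phi(g,a)-\frac7{2m}.\qquad∎\end{aligned}$$
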